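# A Hybrid Algorithm with Order-Optimal Residuals for Lipschitz Quasi-Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

Let $T$ be an $L$-Lipschitz quasi-nonexpansive mapping, $L\ge1$, with a fixed point within distance $R$ of the initial point. We prove that, in $\ell_2$, the smallest residual $\|x-Tx\|$ that can be guaranteed among $n$ evaluation points lies between $R\Lambda$ and $3R\Lambda$, where $\Lambda=(n\sum_{k=0}^{n-1}L^{-2k})^{-1/2}$. For $L\ge8$ it is exactly $2R/\sqrt n$. The lower bounds hold for all deterministic and randomized methods. In every Hilbert space, a hybrid algorithm built from W-mappings converges strongly to the nearest fixed point, and its best iterate has residual $O(R\Lambda)$ without knowledge of $L$ or $R$. We also determine the optimal order in $\ell_q$ for $2\le q<\infty$, and for variational inclusions in $\ell_2$ with a Lipschitz weakly monotone part and a Minty solution.

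## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. For $T:C\to H$, we write $F(T)$ for the fixed point set and call $\|x-Tx\|$ the *residual* at $x$. The mapping $T$ is called

(1) *$L$-Lipschitz* if $\|Tx-Ty\|\le L\|x-y\|$ whenever $x,y\in C$;

(2) *nonexpansive* if it is $1$-Lipschitz;

(3) *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ whenever $x\in C$ and $p\in F(T)$.

The same terms are used in Banach spaces. We always take $L\ge1$.

Mann's iteration [1] need not converge in norm. Nakajo and Takahashi [2] enforced norm convergence by a projection step, and Takahashi et al. [3] introduced a variant with shrinking sets. In 2009, Cholamjiak and Suantai [4] extended this variant to finitely many Lipschitz quasi-nonexpansive mappings, coupled with an equilibrium problem and a variational inclusion. For one mapping, their result is the following.

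**Theorem 1.1** (see [4]). *Let $T:C\to C$ be Lipschitz and quasi-nonexpansive. Take $x_0\in H$, $C_1=C$, $x_1=P_Cx_0$, and*

$$
\begin{aligned}
y_j&=\alpha_jx_j+(1-\alpha_j)Tx_j,\\
C_{j+1}&=\{v\in C_j:\|y_j-v\|\le\|x_j-v\|\},\\
x_{j+1}&=P_{C_{j+1}}x_0,
\end{aligned}\tag{1.1}
$$

*with $0\le\alpha_j\le a<1$. Then $x_j\to P_{F(T)}x_0$ in norm.*

The size of the Lipschitz constant plays no role here; see also Bauschke et al. [5]. If $\alpha_j=0$ and $R=d(x_0,F(T))$, the proof shows that one of the first $n$ iterates has residual at most $2R/\sqrt n$. For nonexpansive mappings, Halpern's iteration [6] is much faster.

**Theorem 1.2** (see [7, 8]). *Let $T:H\to H$ be nonexpansive, with a fixed point within distance $R$ of $u_0$, and let*

$$u_k=\frac{k}{k+1}Tu_{k-1}+\frac1{k+1}u_0.\tag{1.2}$$

*Then $\|u_{n-1}-Tu_{n-1}\|\le2R/n$. No deterministic method using $n-1$ evaluations guarantees a smaller residual in all dimensions.*

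The order $1/n$ persists in normed spaces [9]. Diakonikolas [10] and Bravo et al. [11] have studied Halpern-type methods for $L>1$. For general $L$-Lipschitz mappings their bounds level off at a positive value, in accordance with Goebel's work on minimal displacement [12].

It is therefore natural to ask how fast the problem in Theorem 1.1 can be solved, and how much the Lipschitz hypothesis helps. We make the question precise as follows.

An *$n$-point method* in a Banach space $X$ chooses $v_1,\dots,v_n\in X$, where $v_k$ is an arbitrary function of $Tv_1,\dots,Tv_{k-1}$. In a *randomized* method, $v_k$ is a jointly measurable function of these values and a random seed. Put

$$E_n(X,L)=\inf_{\text{methods}}\ \sup_T\ \mathbb E\min_{1\le k\le n}\|v_k-Tv_k\|,\tag{1.3}$$

where both kinds of methods are allowed, and $T:X\to X$ ranges over the $L$-Lipschitz quasi-nonexpansive mappings with $d(0,F(T))\le1$. By scaling, the value for $d(0,F(T))\le R$ is $RE_n(X,L)$.

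Our main results are

$$\Lambda_n(L)\le E_n(\ell_2,L)\le3\Lambda_n(L),\qquad \Lambda_n(L):=\Big(n\sum_{k=0}^{n-1}L^{-2k}\Big)^{-1/2},\tag{1.4}$$

for all $n\ge1$ and $L\ge1$, and

$$E_n(\ell_2,L)=\frac2{\sqrt n}\qquad\text{for all }n\ge1,\ L\ge8.\tag{1.5}$$

Up to absolute factors, $\Lambda_n(L)$ equals $1/n+\sqrt{(1-1/L)/n}$. Thus the order $1/n$ survives for about $1/(L-1)$ evaluations. After that the order is $1/\sqrt n$, with a coefficient that vanishes like $\sqrt{L-1}$ as $L\downarrow1$. For $L\ge8$, the Lipschitz hypothesis gives no worst-case improvement, and (1.1) with $\alpha_j=0$ is exactly optimal.

The upper bound in (1.4) uses two ingredients of [4]: W-mappings and a chain of two distance inequalities. A finite Halpern run is a W-mapping applied to its anchor. We show that a run of length about $1/(L-1)$ makes the resulting half-space deeper, relative to the residual, by a factor of the same order. Restarting an inner solver in this way is related to the inexact proximal methods of [13, 14].

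The lower bounds use the technique of revealing one coordinate per evaluation [15, 16]. For (1.4), the difficult mapping is a finite version of the clipped shift on $c_0$ known from the minimal displacement problem [12]. A different construction gives (1.5). Lower bounds for contractive mappings in $\ell_p$ are studied in [17].

## 2. Preliminaries and Lemmas

We use the standard inequality

$$\|v-P_Cx\|^2\le\|v-x\|^2-\|P_Cx-x\|^2\qquad(x\in H,\ v\in C).\tag{2.1}$$

For $\sigma>0$ and $d,h\in H$, expanding the square gives

$$\Big\|d-\frac\sigma2h\Big\|\le\frac\sigma2\|h\|\iff\|d\|^2\le\sigma\langle d,h\rangle.\tag{2.2}$$

For $0<a\le1$, with $1/0=\infty$, we have

$$\frac n{1+n(1-a)}\le\sum_{k=0}^{n-1}a^k\le\min\Big\{n,\frac1{1-a}\Big\}.\tag{2.3}$$

The first inequality follows from $a^n\le e^{-n(1-a)}\le(1+n(1-a))^{-1}$. This justifies the description of $\Lambda_n(L)$ given above.

Each set $\{v:\|z-v\|\le\|y-v\|\}$ is a closed half-space or all of $H$. If $T:C\to H$ is quasi-nonexpansive, then $F(T)=\bigcap_{y\in C}\{v\in C:\|Ty-v\|\le\|y-v\|\}$, so $F(T)$ is closed and convex.

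The first lemma is the usual argument for shrinking projections [3–5].

**Lemma 2.1.** *Let $C_1\supset C_2\supset\cdots$ be closed convex subsets of $H$ containing a nonempty set $\Omega$. Put $x_j=P_{C_j}x_0$ and $R=d(x_0,\Omega)$. Then $\{x_j\}$ converges strongly to a point $\bar x$ with $\|\bar x-x_0\|\le R$, and*

$$\sum_{j\ge1}\|x_{j+1}-x_j\|^2\le R^2.\tag{2.4}$$

*Proof.* We have $\|x_j-x_0\|\le R$. For $k>j$, (2.1) gives $\|x_k-x_j\|^2\le\|x_k-x_0\|^2-\|x_j-x_0\|^2$. Hence $\|x_j-x_0\|$ increases to a limit and $\{x_j\}$ is Cauchy. Taking $k=j+1$ and summing gives (2.4). □

**Lemma 2.2.** *Let $x,y,z,v\in H$ and $G>0$. Suppose that $\|z-v\|\le\|y-v\|$ and*

$$\|z-x\|^2-\|y-x\|^2\ge G\|z-y\|^2.\tag{2.5}$$

*Then $G\|z-y\|\le2\|v-x\|$.*

*Proof.* The left side of (2.5) equals $\|z-v\|^2-\|y-v\|^2+2\langle z-y,v-x\rangle$, which is at most $2\|z-y\|\|v-x\|$. □

Let $T:C\to C$, $x\in C$ and $\beta_k\in[0,1]$. Define

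$$u_0=x,\qquad u_k=\beta_kTu_{k-1}+(1-\beta_k)x.\tag{2.6}$$

The mapping $x\mapsto u_k$ is the W-mapping of Atsushiba and Takahashi [18] generated by $k$ copies of $T$. We impose no condition on the sum of the weights. If $T$ is quasi-nonexpansive, induction gives, in any normed space,

$$\|Tu_k-p\|\le\|u_k-p\|\le\|x-p\|\qquad(p\in F(T)).\tag{2.7}$$

For an integer $m\ge1$ and a number $K\ge1$, set

$$W_{m,K}x=u_{m-1},\qquad\text{where }\beta_k=\frac{k}{K(k+1)}.\tag{2.8}$$

In particular $W_{1,K}=I$. Computing both $W_{m,K}x$ and $TW_{m,K}x$ takes $m$ evaluations of $T$. For $K=1$, the next lemma is the estimate behind Theorem 1.2.

**Lemma 2.3.** *Let $T:C\to C$, $y=W_{m,K}x$ and $z=Ty$. If $m=1$, or if $T$ is $K$-Lipschitz, then (2.5) holds with*

$$G=G(m,K):=\frac{m+\tau}{1+m\tau},\qquad\tau=\frac{K-1}{K+1}.\tag{2.9}$$

*Proof.* If $m=1$, then $y=x$ and $G=1$, so (2.5) is an equality. Let $m\ge2$, and translate so that $x=0$. Then $S=T/K$ is nonexpansive and $Su_{k-1}=\frac{k+1}ku_k$. We claim that

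$$\|u_k-u_{k-1}\|\le\|u_k\|/k\qquad(k\ge1).\tag{2.10}$$

This is clear for $k=1$. If it holds for $k$, then

$$\Big\|\frac{k+2}{k+1}u_{k+1}-\frac{k+1}ku_k\Big\|=\|Su_k-Su_{k-1}\|\le\frac{\|u_k\|}k.$$

Squaring and multiplying by $k/(k+2)$ gives

$$\frac{k(k+2)}{(k+1)^2}\|u_{k+1}\|^2-2\langle u_{k+1},u_k\rangle+\|u_k\|^2\le0,$$

which is (2.10) for $k+1$.

Now put $k=m-1$ and $d=z-y$. By (2.10),

$$\Big\|d-\Big(K-1+\frac Kk\Big)y\Big\|=\|Tu_k-Tu_{k-1}\|\le\frac Kk\|y\|.$$

With $\sigma=K-1+2K/k$, the triangle inequality gives $\|d-\frac\sigma2y\|\le\frac\sigma2\|y\|$. Therefore, by (2.2),

$$\|z\|^2-\|y\|^2=\|d\|^2+2\langle d,y\rangle\ge\Big(1+\frac2\sigma\Big)\|d\|^2.$$

Finally, $1+\dfrac2\sigma=\dfrac{(K+1)m+K-1}{(K-1)m+K+1}=G(m,K)$. □

In Banach spaces we adapt the weights and the argument of Sabach and Shtern [9].

**Lemma 2.4.** *Let $T$ be an $L$-Lipschitz self-mapping of a convex subset of a normed space. Use (2.6) with $\beta_k=k/(L(k+2))$. For $m\ge1$, put $D=\max_{0\le k<m}\|Tu_k-x\|$. Then*

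$$\|u_{m-1}-Tu_{m-1}\|\le\Big(1-\frac1L+\frac4m\Big)D.\tag{2.11}$$

*Proof.* Again let $x=0$ and $S=T/L$. For $1\le k<m$,

$$u_{k+1}-u_k=\frac{k+1}{k+3}(Su_k-Su_{k-1})+\frac{2}{(k+2)(k+3)}Su_{k-1}.$$

Thus $\delta_k=(k+1)(k+2)\|u_k-u_{k-1}\|$ satisfies $\delta_1\le2D$ and $\delta_{k+1}\le\delta_k+2D$. It follows that $\|u_m-u_{m-1}\|\le2D/m$. Also,

$$\|Tu_{m-1}-u_m\|\le(1-\beta_m)D\le\Big(1-\frac1L+\frac2m\Big)D.$$

Adding the two estimates proves (2.11). □

We now prepare the lower bounds. For $\eta>0$, call a continuous mapping $\Phi:\mathbb R^n\to\mathbb R^n$ an *$\eta$-chain* if, for every $k\in\{1,\dots,n\}$ and every $t$ with $|t_k|,\dots,|t_n|\le\eta$,

$$\Phi(t)=\Phi(t_1,\dots,t_{k-1},0,\dots,0),\qquad\Phi_j(t)=0\quad(j>k).\tag{2.12}$$

This is a version of the robust zero-chains of [16]. Let $e_i$ denote the unit vectors of $\ell_q$. For indices $i_1<\dots<i_n$, write

$$Qx=(x(i_1),\dots,x(i_n)),\qquad Q^*t=\sum_{j=1}^nt_je_{i_j}.$$

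**Lemma 2.5.** *Let $1<q<\infty$, let $a\in\{0,1\}$, and let $\Phi$ be an $\eta$-chain. Suppose that, for every choice of indices, the mapping $T=aI+Q^*\Phi Q$ on $\ell_q$ satisfies:*

(i) *$T$ is $L$-Lipschitz and quasi-nonexpansive, and $d(0,F(T))\le D$;*

(ii) *$\|x-Tx\|\ge\varepsilon$ whenever $|x(i_n)|\le\eta$.*

*Then $E_n(\ell_q,L)\ge\varepsilon/D$.*

*Proof.* Fix an $n$-point method and $\delta>0$. We construct a simulated run $\tilde v_1,\dots,\tilde v_n$ together with nonrandom indices. Let $\tilde v_1$ be the method's first point.

Suppose that $\tilde v_1,\dots,\tilde v_k$ and $i_1,\dots,i_{k-1}$ have been defined. The coordinates of an element of $\ell_q$ tend to zero. By dominated convergence, there is an index $i_k$, larger than the previous ones, with

$$\mathbb P\Big(\max_{l\le k}|\tilde v_l(i_k)|>\eta\Big)\le\frac\delta n.$$

Give the method the answer

$$\tilde w_k=a\tilde v_k+\sum_{j\le k}\Phi_j\big(\tilde v_k(i_1),\dots,\tilde v_k(i_{k-1}),0,\dots,0\big)e_{i_j}.$$

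If $k<n$, let $\tilde v_{k+1}$ be its next point.

Define $T$ using the resulting indices. With probability at least $1-\delta$, we have $|\tilde v_k(i_j)|\le\eta$ for all $j\ge k$. On this event, (2.12) gives $T\tilde v_k=\tilde w_k$ for every $k$. The true run on $T$ then coincides with the simulated run, and all its residuals are at least $\varepsilon$ by (ii). Hence $DE_n(\ell_q,L)\ge(1-\delta)\varepsilon$. Let $\delta\to0$. □

## 3. Strong Convergence and Optimality Theorems

We first give the algorithm and its rate, and then prove the matching lower bounds.

**Theorem 3.1.** *Let $T:C\to C$ be continuous and quasi-nonexpansive. Take $x_0\in H$, $C_1=C$ and $x_1=P_Cx_0$. For integers $m_j\ge1$ and numbers $K_j\ge1$, let*

$$
\begin{aligned}
y_j&=W_{m_j,K_j}x_j,\\
z_j&=Ty_j,\\
C_{j+1}&=\{v\in C_j:\|z_j-v\|\le\|y_j-v\|\le\|x_j-v\|\},\\
x_{j+1}&=P_{C_{j+1}}x_0.
\end{aligned}\tag{3.1}
$$

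*Put $R=d(x_0,F(T))$ and $\varepsilon_n=\min\{\|y_j-Ty_j\|:m_1+\dots+m_j\le n\}$.*

(i) *For every choice of parameters, $\{x_j\}$, $\{y_j\}$ and $\{z_j\}$ converge strongly to $P_{F(T)}x_0$.*

(ii) *Choose $m_1=1$, $K_j=1+1/m_j$, and*

$$m_{j+1}=\begin{cases}2m_j,&\text{if }\|z_j-x_j\|^2-\|y_j-x_j\|^2\ge\frac23m_j\|z_j-y_j\|^2,\\ m_j/2,&\text{otherwise.}\end{cases}\tag{3.2}$$

*Then all $m_j$ are positive integers. If $T$ is $L$-Lipschitz, then $\varepsilon_n\le26R\Lambda_n(L)$ for every $n\ge1$.*

(iii) *For given $n$ and $L$, there are parameters, depending only on $n$ and $L$, such that $\varepsilon_n\le3R\Lambda_n(L)$ whenever $T$ is $L$-Lipschitz.*

*Proof.* The proof has five steps. In Steps 3–5, $T$ is $L$-Lipschitz, and we write $\Sigma=\sum_{k=0}^{n-1}L^{-2k}$.

*Step 1. Show that (i) holds.*

The sets $C_j$ are closed and convex, and they contain $F(T)$ by (2.7). By Lemma 2.1, $x_j\to\bar x\in C$ with $\|\bar x-x_0\|\le R$. Since $x_{j+1}\in C_{j+1}$,

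$$\|z_j-x_{j+1}\|\le\|y_j-x_{j+1}\|\le\|x_j-x_{j+1}\|\longrightarrow0.$$

Thus $y_j\to\bar x$ and $Ty_j\to\bar x$. Continuity gives $\bar x\in F(T)$, and hence $\bar x=P_{F(T)}x_0$.

*Step 2. Show that (2.5) controls $\varepsilon_n$.*

Let $\mathcal S$ be a set of indices $j$ with $m_1+\dots+m_j\le n$. Suppose that, for $j\in\mathcal S$, the triple $(x_j,y_j,z_j)$ satisfies (2.5) with a constant $G_j>0$. Lemma 2.2 with $v=x_{j+1}$ gives $G_j\varepsilon_n\le2\|x_{j+1}-x_j\|$. By (2.4),

$$\varepsilon_n^2\sum_{j\in\mathcal S}G_j^2\le4R^2.\tag{3.3}$$

*Step 3. Show that short iterations pass the test in (3.2).*

Call iteration $j$ *successful* if the first alternative in (3.2) occurs, and call $m_j$ its *length*. An iteration of length $1$ is successful for any $T$, so every length belongs to $\{1,2,4,\dots\}$. Moreover,

$$G\Big(m,1+\frac1m\Big)=\frac{2m^2+m+1}{3m+1}\ge\frac{2m}3.$$

By Lemma 2.3, iteration $j$ is therefore successful whenever $m_j\le1/(L-1)$.

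Let $\mu$ be the largest power of two not exceeding $\max\{1,1/(L-1)\}$, with $\mu=\infty$ if $L=1$. All iterations of length at most $\mu$ succeed. Thus the lengths double until they reach $\mu$, and never fall below $\mu$ afterwards. In particular, each length smaller than $\mu$ occurs at most once. By (2.3),

$$\Sigma\le n,\qquad\Sigma\le1+\frac1{L-1}\le3\mu.\tag{3.4}$$

*Step 4. Show that (ii) holds.*

Let $r$ be the largest index with $m_1+\dots+m_r\le n$, and let $\mathcal S$ consist of the successful indices $j\le r$. Let $s$ and $f$ be the total lengths of the successful and unsuccessful iterations among the first $r$.

Summing the increments in (3.2) gives $m_{r+1}-1=s-f/2$. Hence $f\le2s$ and

$$n\le s+f+m_{r+1}-1=2s+f/2\le3s.$$

Put $t=\min\{s/4,\mu\}$. By Step 3, the iterations of length less than $t$ have total length less than $2t$. Using (3.4), we obtain

$$\sum_{j\in\mathcal S}m_j^2\ge t(s-2t)\ge\frac{ts}2\ge\min\Big\{\frac{n^2}{72},\frac{n\mu}6\Big\}\ge\frac{n\Sigma}{72}.$$

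Now (3.3), with $G_j=2m_j/3$, gives $\varepsilon_n^2\le648R^2/(n\Sigma)$. Since $648<26^2$, (ii) follows.

*Step 5. Show that (iii) holds.*

Take $K_j=L$ and $\tau=(L-1)/(L+1)$. By Lemma 2.3 and (3.3), it suffices to write $n=m_1+\dots+m_r$ so that

$$G(m_j,L)^2\ge\tfrac49m_j\Sigma\qquad(1\le j\le r).\tag{3.5}$$

If $\Sigma\le9/4$, take every $m_j=1$. If $n\tau\le1/2$, take $m_1=n$; then $G(n,L)\ge2n/3$, and (3.5) follows from $\Sigma\le n$.

In the remaining case,

$$\frac94<\Sigma\le\frac1{1-L^{-2}}=\frac{(1+\tau)^2}{4\tau}.$$

This forces $L<2$, so $\tau<1/3$ and $\Sigma\le1/(2\tau)$. The integer $b=\lceil1/(2\tau)\rceil$ is at most $n$. We can therefore write $n$ as a sum of integers $m_j\in[b,2b-1]$. These satisfy $1/2\le m_j\tau\le2$, and hence

$$\frac{G(m_j,L)^2}{m_j}\ge\frac1\tau\cdot\frac{m_j\tau}{(1+m_j\tau)^2}\ge\frac2{9\tau}\ge\frac49\Sigma.$$

This proves (3.5). □

For $1<q<\infty$ and $q'=q/(q-1)$, define

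$$\Lambda_{n,q}(L)=n^{-1/q}\Big(\sum_{k=0}^{n-1}L^{-kq'}\Big)^{-1/q'}.\tag{3.6}$$

Note that $\Lambda_{n,2}=\Lambda_n$.

**Theorem 3.2.** *For $n\ge1$, $L\ge1$ and $1<q<\infty$, we have $E_n(\ell_q,L)\ge\Lambda_{n,q}(L)$. In particular, (1.4) holds.*

*Proof.* Fix $0<\eta<1/n$ and put $p_j=1-(j-1)\eta$ for $1\le j\le n$. Writing $s_+=\max\{s,0\}$, define

$$\Phi_1(t)=1,\qquad\Phi_{j+1}(t)=\min\{p_{j+1},\,L(t_j-\eta)_+\}\quad(1\le j<n).\tag{3.7}$$

This is an $\eta$-chain, and $T=Q^*\Phi Q$ is $L$-Lipschitz on $\ell_q$.

*Step 1. Show that $T$ is quasi-nonexpansive.*

Since $L(t_j-\eta)_+\ge t_j-\eta$ and $p_{j+1}+\eta=p_j$,

$$0\le p_{j+1}-\Phi_{j+1}(t)\le(p_j-t_j)_+.\tag{3.8}$$

Together with $\Phi_1=p_1$, this gives $\|Tx-Q^*p\|\le\|x-Q^*p\|$ for every $x$. In particular, $Q^*p$ is fixed.

Conversely, if $Tx=x$ and $t=Qx$, then $t_1=p_1$, and (3.8) gives $t=p$ by induction. Thus $F(T)=\{Q^*p\}$. So $T$ is quasi-nonexpansive, and $d(0,F(T))\le n^{1/q}$.

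*Step 2. Show that the residual is large when $|t_n|\le\eta$.*

Let $t=Qx$ and $d=\Phi(t)-t$. Let $k$ be the largest index with $\Phi_k(t)=p_k$; it exists because $\Phi_1=p_1$. For $k\le j<n$, the minimum in (3.7) is its second entry, so $t_j\le\eta+\Phi_{j+1}(t)/L$. Consequently,

$$\Phi_j(t)\le d_j+\eta+\frac{\Phi_{j+1}(t)}L\quad(k\le j<n),\qquad\Phi_n(t)\le d_n+\eta.$$

Iterating gives $p_k\le\sum_{j=k}^nL^{k-j}d_j+(n-k+1)\eta$. By Hölder's inequality and $\|d\|_q\le\|Tx-x\|$,

$$1-n\eta\le\sum_{j=k}^nL^{k-j}d_j\le\Big(\sum_{i=0}^{n-1}L^{-iq'}\Big)^{1/q'}\|Tx-x\|.$$

Lemma 2.5 now yields $E_n(\ell_q,L)\ge(1-n\eta)\Lambda_{n,q}(L)$. Let $\eta\to0$. The upper bound in (1.4) is Theorem 3.1(iii). □

For large $L$ we can determine the constant as well.

**Theorem 3.3.** *If $L\ge8$, then $E_n(\ell_2,L)=2/\sqrt n$ for every $n\ge1$. If $1\le L<1+\sqrt2$, then $E_n(\ell_2,L)<2/\sqrt n$ for every $n\ge2$.*

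*Proof.* Taking $m_j=G_j=1$ in (3.3) gives $E_n(\ell_2,L)\le2/\sqrt n$ for all $L$.

For the lower bound, let $s\in[-1,1]^n$ and put

$$\pi_j=\prod_{i<j}(1-s_i^2),\qquad u=(s_j\pi_j)_{j=1}^n,\qquad\sigma=\sum_{j=1}^ns_j^2\pi_j=1-\pi_{n+1}.\tag{3.9}$$

We have $\|u\|^2=\sum_j\pi_j(\pi_j-\pi_{j+1})\ge\frac12(1-\pi_{n+1}^2)$. Since $0\le\pi_j\le1$, it follows that

$$\sigma/2\le\|u\|^2\le\sigma\le1.\tag{3.10}$$

Also, $\sigma=0$ only for $s=0$. Define $g(s)=\sigma u/\|u\|$ for $s\ne0$, and $g(0)=0$. Then $\|g(s)\|=\sigma$, so $g$ is continuous.

*Step 1. Show that $g$ is $(2+\sqrt2)$-Lipschitz.*

For $i<j$, let $\pi_{ij}=\prod_{i<l<j}(1-s_l^2)$. Then $\partial_i\pi_j=-2u_i\pi_{ij}$ and $\partial_i\sigma=2u_i\pi_{i,n+1}$. The Jacobian of $u$ is $\Pi+V$, where $\Pi=\operatorname{diag}(\pi_1,\dots,\pi_n)$, $V_{ji}=-2u_is_j\pi_{ij}$ for $i<j$, and the other entries of $V$ vanish.

For each $i$, telescoping gives $\sum_{j=i+1}^ns_j^2\pi_{ij}+\pi_{i,n+1}=1$. Since $\pi_{ij}^2\le\pi_{ij}$, we obtain

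$$\sum_{i,j}V_{ji}^2+\|\nabla\sigma\|^2\le4\|u\|^2.\tag{3.11}$$

For $s\ne0$, let $P$ be the orthogonal projection onto $u^\perp$. Then

$$g'(s)h=\frac\sigma{\|u\|}P\Pi h+\Big(\langle\nabla\sigma,h\rangle\frac u{\|u\|}+\frac\sigma{\|u\|}PVh\Big).$$

The first term has norm at most $\sqrt2\|h\|$ by (3.10). The two terms in parentheses are orthogonal, and both $1$ and $\sigma/\|u\|$ are at most $1/\|u\|$. By (3.11), their sum has norm at most $2\|h\|$. Integration along segments, together with continuity at $0$, proves the claim.

*Step 2. Show that $E_n(\ell_2,L)\ge2/\sqrt n$ for $L\ge8$.*

Fix $\eta>0$ and let $p=(1+\eta,\dots,1+\eta)$. Put

$$s(t)=P_{[-1,1]^n}(p-t),\qquad\Phi(t)=2g(s(t)),\qquad T=I+Q^*\Phi Q.$$

If $|t_k|,\dots,|t_n|\le\eta$, then $s_k=\dots=s_n=1$, and $u_j=0$ for $j>k$. Hence $\Phi$ is an $\eta$-chain. In particular, $|x(i_n)|\le\eta$ implies $\sigma=1$ and $\|x-Tx\|=2$.

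By Step 1, $T$ has Lipschitz constant at most $5+2\sqrt2<8$. Its fixed point set is $\{v:Qv=p\}$, whose distance from $0$ is $(1+\eta)\sqrt n$.

Let $t=Qx\ne p$. Since $s_j(p_j-t_j)\ge s_j^2$, we have $\langle u,p-t\rangle\ge\sigma$. Thus $\langle g,p-t\rangle\ge\sigma^2/\|u\|\ge\|g\|^2$. For every $v\in F(T)$, it follows that

$$\|Tx-v\|^2-\|x-v\|^2=4\|g\|^2-4\langle g,p-t\rangle\le0.$$

So $T$ is quasi-nonexpansive. Apply Lemma 2.5 and let $\eta\to0$.

*Step 3. Show that the bound improves for $L<1+\sqrt2$.*

Let $T$ now be any $L$-Lipschitz quasi-nonexpansive mapping. Use $m=2$ and $K=(L+1)/2$, and translate so that $x=0$. Then $T0=(L+1)y$, so $d=Ty-y$ satisfies $\|d-Ly\|=\|Ty-T0\|\le L\|y\|$. By (2.2), inequality (2.5) holds with $G=1+1/L>\sqrt2$.

Use $\lfloor n/2\rfloor$ such iterations, and one iteration of length $1$ if $n$ is odd. For $n\ge2$ this gives $\sum G_j^2>n$ in (3.3). □

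The W-mapping lemmas of [4] are set in Banach spaces, and our rate has a counterpart there. Suppose that, for some $q\ge2$ and $\kappa>0$, the space $X$ satisfies

$$\Big\|\frac{x+y}2\Big\|^q+\kappa^q\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2\qquad(x,y\in X).\tag{3.12}$$

By Clarkson's inequality [19], this holds with $\kappa=1$ in $\ell_q$ for $2\le q<\infty$.

**Theorem 3.4.** *If $X$ satisfies (3.12), then $E_n(X,L)\le17\kappa^{-1}\Lambda_{n,q}(L)$ for all $n\ge1$ and $L\ge1$. In particular,*

$$\Lambda_{n,q}(L)\le E_n(\ell_q,L)\le17\Lambda_{n,q}(L)\qquad(2\le q<\infty).\tag{3.13}$$

*Proof.* Let $\theta=1-1/L$ and $m=\min\{n,\lceil1/\theta\rceil\}$, with $m=n$ if $\theta=0$. Put $r=\lfloor n/m\rfloor$. Then $\theta\le2/m$ and $r\ge n/(2m)$. By (2.3), $m\ge\sum_{k<n}L^{-kq'}$.

Start from $x_1=0$. Given $x_j$, perform the $m$ evaluations in Lemma 2.4 with $x=x_j$. Let $z_j$ be one of the values $Tu_k$ farthest from $x_j$, and put $D_j=\|z_j-x_j\|$ and $x_{j+1}=(x_j+z_j)/2$. By (2.7) and (3.12),

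$$\|x_{j+1}-p\|^q\le\|x_j-p\|^q-(\kappa D_j/2)^q\qquad(p\in F(T)).$$

Since $d(0,F(T))\le1$, some $j\le r$ has $D_j\le2\kappa^{-1}r^{-1/q}$. By (2.11), that run contains a point with residual at most

$$\frac{6D_j}m\le\frac{12\cdot2^{1/q}}\kappa\,n^{-1/q}m^{-1/q'}\le\frac{17}\kappa\Lambda_{n,q}(L).$$

The lower bound in (3.13) is Theorem 3.2. □

*Remark 3.5.* Strict convexity alone gives no rate when $L>1$. Let $X$ be the $\ell_2$-sum of the spaces $\ell_2,\ell_3,\ell_4,\dots$, which is reflexive and strictly convex. Let $P$ be the projection onto the summand $\ell_q$. If $T$ is admissible in (1.3) for $\ell_q$, then $TP$ is admissible for $X$, and $\|v-TPv\|\ge\|Pv-TPv\|$. Hence $E_n(X,L)\ge\Lambda_{n,q}(L)$ for every integer $q\ge2$. Letting $q\to\infty$ gives $E_n(X,L)>1-1/L$ for all $n$.

## 4. Applications

Let $M:H\to2^H$ be maximal monotone, with resolvent $J_{M,\lambda}=(I+\lambda M)^{-1}$. For $A:H\to H$, let $I(A,M)$ be the solution set of the variational inclusion

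$$0\in Ax+Mx.\tag{4.1}$$

In the setting of [4], the equilibrium resolvent and the mapping $J_{M,\lambda}(I-\lambda A)$ are nonexpansive, and their fixed points are the respective solutions. The common solution problem of [4] is therefore covered by the next theorem. Its upper bound is standard; the new assertion is its exact optimality.

**Theorem 4.1.** *Let $T_1,\dots,T_N:C\to H$ be continuous and quasi-nonexpansive, with $\Omega=\bigcap_iF(T_i)\ne\emptyset$. Take $x_0\in H$, $C_1=C$, and*

$$
\begin{aligned}
x_j&=P_{C_j}x_0,\\
C_{j+1}&=\{v\in C_j:\|T_ix_j-v\|\le\|x_j-v\|,\ 1\le i\le N\}.
\end{aligned}\tag{4.2}
$$

*Then $x_j\to P_\Omega x_0$ strongly. If $d(x_0,\Omega)\le R$, then*

$$\min_{j\le n}\max_i\|x_j-T_ix_j\|\le\frac{2R}{\sqrt n}.\tag{4.3}$$

*For $C=H=\ell_2$, $L\ge8$ and any $N$, no deterministic or randomized method that evaluates the family at $n$ points guarantees a smaller expected value for all $L$-Lipschitz families of this kind.*

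*Proof.* We have $\Omega\subset C_j$ and $\|x_j-T_ix_j\|\le2\|x_{j+1}-x_j\|$. Lemma 2.1 and continuity give the convergence and (4.3). For the last assertion, take $T_1=\dots=T_N$ and use Theorem 3.3. □

In [4], the operator $A$ in (4.1) is inverse strongly monotone. We now assume only that, for some $\gamma>0$ and $0\le\rho\le\gamma$,

$$\|Ax-Ay\|\le\gamma\|x-y\|,\qquad\langle Ax-Ay,x-y\rangle\ge-\rho\|x-y\|^2,\tag{4.4}$$

and that there is a *Minty solution*. This means that the set

$$\Gamma=\{p\in H:\langle w,y-p\rangle\ge0\text{ whenever }w\in Ay+My\}$$

is nonempty. Upper bounds of order $\varepsilon^{-2}$, up to logarithms, are known under conditions of this type [14, 20]. We determine the optimal dependence on all the parameters.

As inner solver we use the fast extragradient method of Lee and Kim [21], in the composite form of Cai et al. [22]. Given $x\in H$ and $\mu\in[\rho,\gamma]$ with $\mu>0$, put

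$$Bv=Av+\mu(v-x),\qquad\lambda=\frac1{2\gamma},\qquad m=\Big\lceil\frac{4\gamma}\mu\Big\rceil.$$

Starting from $u_0=x$ and $b_0=0$, define, for $0\le k<m$,

$$
\begin{aligned}
c_k&=\frac{x+ku_k}{k+1},& v_k&=c_k-\frac{\lambda k}{k+1}b_k,\\
u_{k+1}&=J_{M,\lambda}(c_k-\lambda Bv_k),& a_k&=\frac{c_k-u_{k+1}}\lambda,\\
b_{k+1}&=a_k-Bv_k+Bu_{k+1}.
\end{aligned}\tag{4.5}
$$

Write $\mathcal W(x)=(u_m,\ b_m+\mu(x-u_m))$.

**Theorem 4.2.** *Assume (4.4), $\Gamma\ne\emptyset$ and $d(x_0,\Gamma)\le R$. For $0<\varepsilon\le\gamma R$, put*

$$\mu=\max\Big\{\rho,\frac\varepsilon R\Big\},\qquad\mathcal N=\max\Big\{\frac{\gamma R}\varepsilon,\frac{\rho\gamma R^2}{\varepsilon^2}\Big\}.$$

*Take $C_1=H$, $x_1=x_0$, and*

$$
\begin{aligned}
(y_j,w_j)&=\mathcal W(x_j),\\
C_{j+1}&=\{v\in C_j:\langle w_j,y_j-v\rangle\ge0\},\\
x_{j+1}&=P_{C_{j+1}}x_0.
\end{aligned}\tag{4.6}
$$

(i) *The sequences $\{x_j\}$ and $\{y_j\}$ converge strongly to a point of $I(A,M)$, and $w_j\in Ay_j+My_j$. A pair with $\|w_j\|\le\varepsilon$ is obtained within $50\mathcal N$ evaluations of $A$ and $25\mathcal N$ evaluations of $J_{M,\lambda}$.*

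(ii) *Let $H=\ell_2$ and $M=0$. If a deterministic or randomized method evaluates $A$ at $n$ points and guarantees $\mathbb E\min_{k\le n}\|Av_k\|\le\varepsilon$ for every such $A$, then $n\ge\mathcal N/18$.*

*Proof.* *Step 1. Show that $(y,w)=\mathcal W(x)$ satisfies $w\in Ay+My$ and*

$$\mu\|x-y\|\le\|w\|,\qquad\|w\|^2\le2\mu\langle w,x-y\rangle.\tag{4.7}$$

We include the potential argument of [21, 22]. Translate so that $x=0$. The operator $B$ is monotone and $\lambda^{-1}$-Lipschitz. By (4.5), $b_k\in(B+M)u_k$ for $k\ge1$, which gives $w\in Ay+My$.

Put $d_k=(k+1)b_{k+1}-kb_k$. From (4.5),

$$k(u_{k+1}-u_k)=-u_{k+1}-(k+1)\lambda a_k,\qquad(k+1)(u_{k+1}-u_k)=-u_k-(k+1)\lambda a_k.$$

Substitute these identities into $k(k+1)\langle b_{k+1}-b_k,u_{k+1}-u_k\rangle\ge0$. We obtain

$$(k+1)\langle b_{k+1},u_{k+1}\rangle-k\langle b_k,u_k\rangle\le-\lambda(k+1)\langle a_k,d_k\rangle.\tag{4.8}$$

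The Lipschitz condition gives $\|b_{k+1}-a_k\|\le\|a_k-\frac k{k+1}b_k\|$, that is,

$$(k+1)^2\|b_{k+1}\|^2-k^2\|b_k\|^2\le2(k+1)\langle a_k,d_k\rangle.\tag{4.9}$$

By (4.8) and (4.9), the quantity $\frac12\lambda k^2\|b_k\|^2+k\langle b_k,u_k\rangle$ is nonincreasing. It vanishes at $k=0$.

Let $h=x-y$. Since $2/(\lambda m)\le\mu$, we conclude that $\|b_m\|^2\le\mu\langle b_m,h\rangle$. Thus $\langle w,h\rangle\ge\mu\|h\|^2$, and $\|w-\mu h\|=\|b_m\|\le\mu\|h\|$. Now (4.7) follows from the Cauchy–Schwarz inequality and (2.2).

*Step 2. Show that (i) holds.*

Every $C_j$ contains $\Gamma$. Since $x_{j+1}\in C_{j+1}$, (4.7) gives $\|w_j\|^2\le2\mu\langle w_j,x_j-x_{j+1}\rangle$. By Lemma 2.1, $x_j$ converges to some $\bar x$, and

$$\sum_j\|w_j\|^2\le4\mu^2R^2.$$

By (4.7), also $y_j\to\bar x$. The graph of $M$ is closed, so $-A\bar x\in M\bar x$.

One of the first $\lceil4\mu^2R^2/\varepsilon^2\rceil\le5\mu^2R^2/\varepsilon^2$ iterations has $\|w_j\|\le\varepsilon$. Each iteration uses $m\le5\gamma/\mu$ resolvents and $2m$ values of $A$. As $\gamma\mu R^2/\varepsilon^2=\mathcal N$, this proves (i).

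*Step 3. Show that (ii) holds.*

Put $L=1+\rho/\gamma\le2$. If $T$ is $L$-Lipschitz and quasi-nonexpansive, then $A=\frac\gamma3(I-T)$ satisfies (4.4), and $F(T)\subset\Gamma$. Evaluating $A$ is equivalent to evaluating $T$. By Theorem 3.2 and (2.3),

$$\varepsilon\ge\frac{\gamma R}3\Lambda_n(L)\ge\frac{\gamma R}3\max\Big\{\frac1n,\sqrt{\frac\rho{2\gamma n}}\Big\}.$$

Hence $n\ge\mathcal N/18$. □

*Remark 4.3.* For $\rho=\gamma$, the second condition in (4.4) is automatic. Theorem 4.2(ii) then shows that the order $\gamma^2R^2/\varepsilon^2$ of extragradient methods under the Minty condition [20] cannot be improved in $\ell_2$.

*Remark 4.4.* Theorem 3.1 adds an order-optimal residual estimate to the single-mapping case of [4], and Theorem 4.1 gives the exact value for finite families when $L\ge8$. The estimates concern the best residual and count evaluations, not the cost of projections. The improved rate near $L=1$ is proved for one mapping only. For general $n$ and $1<L<8$, we determine $E_n(\ell_2,L)$ only within a factor of $3$. The threshold from which $E_n(\ell_2,L)=2/\sqrt n$ holds for all $n$ lies between $1+\sqrt2$ and $8$; we do not determine its exact value.
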